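# Source Splitting in Continuous LASSO: An SNR^(−3/4) Error Law for Generic Well-Separated Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the high SNR Mean Squared Error (MSE) of the directions given by the individual atoms of the Continuous LASSO (CLASS). The setting is one snapshot of a fixed uniform linear array in white Gaussian noise of level σ, with two or more well-separated sources whose directions and phases avoid a null set. If the regularization parameter is any fixed multiple of σ, including zero, the MSE is asymptotic to a positive constant times σ^(3/2), whereas the Cramér–Rao Bound (CRB) is of order σ². This holds even if an oracle selects the atom nearest to the source. The cause is a splitting of the source, which has probability of order √σ. Under the usual nondegeneracy condition, we also optimize over all small regularization parameters that do not depend on the noise realization. The best MSE is then of order σ² ln(1/σ), unless the first order bias vanishes, and we identify its constant.**

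***Index Terms*—Atomic norm, continuous LASSO, DOA estimation, frequency splitting, lower bounds.**

## I. Introduction

The Continuous LASSO, also known as the Beurling LASSO or atomic norm soft thresholding, estimates directions and frequencies by convex optimization without a grid [1], [2], [3]. Its localization guarantees are of two kinds. The first kind allows spurious atoms and bounds the error by the square root of the noise level [4], [5], [6]. The second kind gives an error linear in the regularization parameter λ, provided that the noise is a small multiple of λ [7], [8]. For a weighted variant, this matches the CRB up to a logarithm with high probability [9].

When λ is proportional to the noise level σ, the event excluded by the second kind of result does not become rarer as σ → 0. Accordingly, the mean squared transport error bound of [10] contains a term that does not vanish with σ. These results leave the order of the direction MSE undecided between σ² and σ. In this work, we show that for generic well-separated sources it is σ^(3/2).

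### Framework

We work in the Direction of Arrival (DOA) setting of Panahi and Viberg [1], with one snapshot and a Uniform Linear Array (ULA). They choose λ from the data so that the known number of sources is returned, and find the Maximum Likelihood (ML) error plus a bias λβ. They conclude that a smaller λ improves the performance. They also suggest that λ = 0, followed by thresholding of the outliers, attains the ML performance [1, Sec. VI].

We determine how far lowering λ can go. Under the assumptions in the abstract, the findings are as follows.

a) For λ = τσ with any fixed τ ≥ 0, the error has a Cauchy-type tail that is cut off at the scale √σ. Every rule that selects among the atoms has an MSE of order at least σ^(3/2). In particular, thresholding at λ = 0 has zero asymptotic efficiency in the MSE sense (Theorem 1).

b) A source splits into two atoms of comparable size with probability of order √σ. Splitting was observed numerically for gridless SPICE by Yang and Xie [11], who found it to be rare for atomic soft thresholding. We know of no earlier determination of its probability or of its effect on the MSE.

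c) Suppressing the splitting by a choice of λ made in advance costs a factor ln(1/σ) through the bias (Theorem 2). For large arrays, the balance is at λ² ≈ (5/8)mσ² ln(1/σ), where m is the number of sensors (Theorem 3).

### Methodology

*Mechanism:* A spurious atom at distance t from a source can carry a mass of order σ/t², which displaces the main atom by σ/t. The position t has a positive density at zero. Hence |t| is of order √σ with probability of order √σ, and the squared error is then of order σ.

*Local Analysis:* We describe the two atoms by the quadratic polynomial having them as roots. The optimality conditions then stay regular through the collision. Degenerate certificates and a rescaled implicit function argument were used in [12] for colliding true sources. Here the collision is created by the noise.

*Performance Analysis:* We show that every large error requires the noise to be close to a fixed semialgebraic hypersurface, and then apply a tube volume bound. Obtaining heavy tails from tube volumes is an idea from the theory of condition numbers [13].

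### Paper Constitution

Section II states the problem, and Section III collects the properties of dual certificates. Section IV proves the error law and finds the best regularization. Section V verifies the hypotheses for separated sources. The longer technical proofs are in the appendices.

## II. Problem Statement

### A. DOA Estimation Problem

Let $a(\phi)=[1\ e^{j\phi}\dots e^{j(m-1)\phi}]^T$, where the electrical angle $\phi$ lies on the circle. We observe

$$x=x_0+\sigma w,\qquad x_0=\sum_{i=1}^n s_i\,a(\phi_i),\qquad s_i=\gamma_iu_i, \tag{1}$$

with distinct $\phi_i$, $\gamma_i>0$ and $|u_i|=1$. The noise has density $f(w)=\pi^{-m}e^{-\|w\|^2}$. Throughout, $n\ge2$ and $m\ge2n$. We call $(\phi_i,u_i)_{i\le n}$ the *configuration*.

We identify $\mathbb C^m$ with $\mathbb R^{2m}$ through $\langle x,y\rangle=\mathrm{Re}\,x^Hy$. Positive constants $c,C$ may depend on $m$ and on the sources. Expectation is denoted by $\mathcal E$.

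### B. CLASS-based Solution

For $\lambda>0$, CLASS minimizes

$$\tfrac12\Big\|x-\int a\,d\mu\Big\|^2+\lambda\|\mu\|_{TV} \tag{2}$$

over complex measures. For $\lambda=0$, it minimizes $\|\mu\|_{TV}$ subject to $\int a\,d\mu=x$. We write $\tau=\lambda/\sigma$. For $p\in\mathbb C^m$, define

$$\eta_p=a^Hp,\qquad g_p=\tfrac12(|\eta_p|^2-1),\qquad b_p=a\,\eta_p,\qquad \mathcal D=\{p: g_p\le0\}.$$

By Parseval's identity, $\|p\|\le1$ on $\mathcal D$. The standard optimality condition [1], [7] states that $\mu$ is a solution if and only if, for some $p\in\mathcal D$, the measure $\nu=|\mu|$ satisfies

$$\operatorname{supp}\nu\subset\{g_p=0\},\qquad \mu=\eta_p\nu,\qquad x=\lambda p+\int b_p\,d\nu. \tag{3}$$

The same $p$ serves for all solutions. If $g_p\not\equiv0$, it has at most $m-1$ zeros, all of even order, so the solution is unique. The case $g_p\equiv0$ occurs only when $\eta_p$ is a monomial.

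Let $I_i$ be the arc of points whose nearest source is $\phi_i$. The *mass* of an atom is the modulus of its amplitude. The error $e_i$ is either the distance from $\phi_i$ to the heaviest atom in $I_i$, or the distance from $\phi_i$ to the nearest atom. All results hold for both definitions. The second is a lower bound for every rule that selects among the atoms. If the solution is not unique, or has no atom in $I_i$, then $e_i$ may be given any value in $[0,\pi]$.

## III. Certificates of the Continuous LASSO

### A. Definitions

Let $\mathcal T$ be the real span of the $3n$ independent vectors $a(\phi_i)$, $ja(\phi_i)$, $u_ia'(\phi_i)$. Let $\Pi$ be the orthogonal projection on $\mathcal N=\mathcal T^\perp$. The affine space

$$\mathcal A=\{p:\ \eta_p(\phi_i)=u_i,\ \ \mathrm{Re}(\bar u_i\eta_p'(\phi_i))=0\ \text{ for all } i\}$$

equals $p_0+\mathcal N$ for a unique $p_0\in\mathcal T$. The bias vector $\beta\in\mathbb R^n$ of [1] is determined by

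$$-p_0=\sum_i\big(\zeta_ia(\phi_i)+\beta_is_ia'(\phi_i)\big),\qquad \zeta_i\in\mathbb C. \tag{4}$$

**Definition 1.** A *certificate* is an element of $\mathcal F=\mathcal D\cap\mathcal A$. The configuration is *consistent* if $\mathcal F\neq\emptyset$. It is *pure* if $p_0\in\mathcal F$ and $g_{p_0}$ vanishes only at the sources, to order exactly two. A certificate is *flat* at $\phi_i$ if $g_p''(\phi_i)=0$. Source $i$ is *splittable* if such a certificate exists.

Consistency means that the true measure solves the noiseless problem. Purity is the strict form of condition (22) in [1], and is the nondegenerate source condition of [7]. Section V shows that well-separated sources are splittable.

From now on we study source 1. Let $\omega$ be the multiple of $\prod_i\sin^2((\phi-\phi_i)/2)$ with $\omega''(\phi_1)=2$. For $p\in\mathcal A$, both $g_p$ and $\Pi b_p$ vanish to second order at the sources. Hence

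$$h_p=g_p/\omega,\qquad c_p=\Pi b_p/\omega$$

are trigonometric polynomials. Flatness at $\phi_1$ means $h_p(\phi_1)=0$. For $\dot p\in\mathcal N$,

$$h_{p+\dot p}=h_p+\dot h+\tfrac12k_{\dot p},\qquad \dot h=\langle c_p,\dot p\rangle,\qquad k_{\dot p}=|\eta_{\dot p}|^2/\omega\ge0. \tag{5}$$

Thus $h_p(\phi)$ is convex in $p\in\mathcal A$, with gradient $c_p(\phi)$. We call a certificate *simple* if $h_p$ has only double zeros, one of them at $\phi_1$ and none at $\phi_2,\dots,\phi_n$.

### B. Preliminary Observations

For $\dot p\in\mathbb C^m$, write $\dot g=\langle b_p,\dot p\rangle$.

**Lemma 1.** For almost every configuration, each $p\in\mathcal F$ has $g_p\not\equiv0$, and the following real linear forms in $\dot p$ are jointly independent:

- $\mathrm{Im}(\bar u_i\eta_{\dot p}(\phi_i))$ and $\dot g^{(l)}(\phi_i)$, $0\le l\le 2k-1$, for each source, where $2k$ is the order of the zero of $g_p$ at $\phi_i$;
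- $\dot g^{(l)}(z)$, $0\le l\le2k-2$, for each other zero $z$ of $g_p$, of order $2k$.

*Proof:* See Appendix A. ∎

We call such configurations *generic*. Until the end of Section IV, the configuration is generic and consistent.

**Lemma 2.**

a) There is $p^\circ\in\mathcal F$ with $h_{p^\circ}<0$ everywhere.

b) Every certificate $p^*$ that is flat at $\phi_1$ is a limit of simple certificates $p$ for which $h_p$ has the same number of zeros as $h_{p^*}$, with multiplicity, near each zero of $h_{p^*}$.

c) Let $\epsilon$ be small enough and let $p\in\mathcal D$ satisfy $|\eta_p(\phi_i)-u_i|\le\epsilon$ for all $i$. Suppose that $g_p$ has two distinct zeros within $\epsilon$ of $\phi_1$, and a zero $y_i$ within $\epsilon$ of $\phi_i$ for each $i\ge2$. Then there is a certificate $\tilde p$, flat at $\phi_1$, with $\|\tilde p-p\|\le C\epsilon$. Moreover, every zero of $g_p$ other than $y_2,\dots,y_n$ is within $C\epsilon$ of a zero of $h_{\tilde p}$.

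*Proof:* See Appendix A. ∎

The next lemma contains moment bounds of the type used in [4], [5], [6]. On $I_i$ we write $\Delta=\phi-\phi_i$.

**Lemma 3.** There is $\rho_0>0$ such that, if $\sigma\|w\|+\lambda\le\rho\le\rho_0$, the solution is unique and

$$|\nu(I_i)-\gamma_i|+\Big|\int_{I_i}\Delta\,d\nu\Big|+\int_{I_i}\Delta^2d\nu+|\eta_p(\phi_i)-u_i|\le C\rho. \tag{6}$$

If also $e_1>r$, then $r\le C\sqrt\rho$. In that case, for a suitable constant $C_1$, the number $\epsilon=C_1\rho/r$ is at least $\sqrt\rho$, and either $\epsilon\ge\pi$ or two atoms lie within $\epsilon$ of $\phi_1$.

*Proof:* Put $\hat x=\int a\,d\mu$. By (3), $\|\hat x-x_0\|\le\rho$. Since $\langle p^\circ-p,x_0\rangle\ge0$,

$$2\rho\ge\langle p-p^\circ,\hat x-x_0\rangle\ge\int(1-|\eta_{p^\circ}|)\,d\nu\ge c\sum_i\int_{I_i}\Delta^2d\nu .$$

Expand $a$ to first order on each $I_i$. The vectors $a(\phi_i),a'(\phi_i)$ are independent over $\mathbb C$, so $\mu(I_i)-s_i$ and $\int_{I_i}\Delta\,d\mu$ are $O(\rho)$.

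In particular, $\nu(I_i)\ge\gamma_i/2$, so $g_p$ has a multiple zero within $C\sqrt\rho$ of $\phi_i$. Thus $|\eta_p(\phi_i)|=1-O(\rho)$. Expanding $\mu=\eta_p\nu$ gives first $\int_{I_i}\Delta\,d\nu=O(\rho)$, and then $s_i=\eta_p(\phi_i)\nu(I_i)+O(\rho)$. This proves (6). By compactness, $p$ is close to $\mathcal F$ when $\rho_0$ is small, so $g_p\not\equiv0$.

Now take an atom in $I_i$ with mass $\nu_0$ and offset $\Delta_0$. Let $\ell$ be the distance from $\phi_i$ to the nearest other atom in $I_i$, with $\ell=\pi$ if there is none. The first and second moment bounds in (6) give

$$\nu_0|\Delta_0|\,\ell\le C\rho. \tag{7}$$

The heaviest atom in $I_1$ has $\nu_0\ge\gamma_1/(2m)$, and so $\Delta_0^2\le C\rho$. If $e_1>r$, then $|\Delta_0|>r$. Hence both $|\Delta_0|$ and $\ell$ are at most $C\rho/r$. ∎

## IV. Performance Analysis

### A. General Properties of the Splitting Set

**Definition 2.** The *splitting set* $\mathcal S_\tau$ consists of the vectors $w$ with a representation

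$$\Pi w=\tau\Pi p+\sum_{l=0}^Jv_l\,c_p(z_l),\qquad v_l\ge0, \tag{8}$$

where $p\in\mathcal F$ is flat at $\phi_1$ and $z_0=\phi_1,z_1,\dots,z_J$ are distinct zeros of $h_p$. The representation is *regular* if:

- $p$ is simple;
- every zero of $h_p$ appears with a positive weight;
- either $\tau>0$, or no nonzero $\dot p\in\mathcal N$ satisfies

$$\dot h(z_l)=\dot h'(z_l)=k_{\dot p}(z_l)=0\quad\text{for all }l. \tag{9}$$

The set of vectors with a regular representation is denoted by $\mathcal S^\circ_\tau$.

**Lemma 4.** For every $\tau\ge0$, the set $\mathcal S_\tau$ is closed and semialgebraic, of dimension at most $2m-1$. The set $\mathcal S_\tau\setminus\mathcal S_\tau^\circ$ is semialgebraic, of dimension at most $2m-2$. If source 1 is splittable, then $\mathcal S^\circ_\tau\ne\emptyset$. If $\tau>0$, then $\mathcal S^\circ_\tau$ is dense in $\mathcal S_\tau$.

*Proof:* See Appendix B. ∎

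**Lemma 5.** There is $\epsilon_0\in(0,\pi)$ with the following property. Let $\sigma\|w\|+\lambda\le\rho\le\rho_0$ and $\sqrt\rho\le\epsilon\le\epsilon_0$. If two atoms lie within $\epsilon$ of $\phi_1$, then $\mathcal S_\tau\neq\emptyset$ and

$$\operatorname{dist}(w,\mathcal S_\tau)\le C\rho\epsilon/\sigma.$$

*Proof:* For $i\ge2$, let $y_i$ be the atom nearest to $\phi_i$. Its offset is $O(\sqrt\rho)$. Lemma 2c), applied with $C\epsilon$, gives a flat certificate $\tilde p$.

The function $\Pi b_{p-\tilde p}$ vanishes at the sources and has $C^2$ norm $O(\epsilon)$. By (6), its integral against $\nu$ is $O(\rho\epsilon)$. Projecting (3) therefore gives

$$\sigma\Pi w=\lambda\Pi\tilde p+\int c_{\tilde p}\,\omega\,d\nu+O(\rho\epsilon).$$

It remains to move the measure $\omega\nu$, whose total mass is $O(\rho)$, onto the zeros of $h_{\tilde p}$.

For $i\ge2$, its mass at $y_i$ is $O(\nu_0\Delta_0^2)$. Move this mass to the second nearest atom of $I_i$, or delete it if there is none. By (7), the integral changes by $O(\nu_0\Delta_0^2\ell)=O(\rho|\Delta_0|)=O(\rho\epsilon)$. All the mass is now within $C\epsilon$ of zeros of $h_{\tilde p}$, and moving it there costs another $O(\rho\epsilon)$. Dividing by $\sigma$ gives (8) up to the stated error. ∎

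### B. The Behavior of the Solution Near the Splitting Set

**Lemma 6.** Let $w^*\in\mathcal S^\circ_{\tau^*}$. There are analytic functions $t,v,M$ of $(w,\sigma,\tau)$ near $(w^*,0,\tau^*)$ with

$$t(w^*,0,\tau^*)=0,\qquad \nabla_wt\ne0,\qquad v>0,\qquad M=\gamma_1+O(\sigma),$$

such that, for $\sigma>0$ and $\tau\ge0$ in this neighborhood, the solution is unique and consists of:

- two atoms of total mass $M$ and centroid $y_1=\phi_1+O(\sigma)$, located at
$$y_\pm=y_1+\tfrac12\big(t\pm\sqrt{t^2+4V}\big),\qquad V=\sigma v/M; \tag{10}$$
- one atom of mass $\gamma_i+O(\sigma)$ at $\phi_i+O(\sigma)$ for each $i\ge2$;
- atoms of mass $O(\sigma)$ bounded away from the sources.

At $\sigma=0$ and $\tau=\tau^*$, the set $\{t=0\}$ coincides with $\mathcal S^\circ_{\tau^*}$ near $w^*$. There, the functions $t$ and $v$ agree on overlapping neighborhoods and do not depend on the $\gamma_i$.

*Proof:* See Appendix C. ∎

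The heavier atom in (10) is the one closer to $y_1$. Hence, for both definitions of the error,

$$e_1=\tfrac12\big(\sqrt{t^2+4V}-|t|\big)+O(\sigma). \tag{11}$$

The lighter atom has mass $\frac M2\big(1-|t|/\sqrt{t^2+4V}\big)$.

Using $t$ and $v$ at $\sigma=0$, we define a measure on $(0,\infty)$ by the surface integral

$$\Lambda(B)=\int_{\mathcal S_\tau^\circ}\mathbf 1\{v\in B\}\,\frac{f}{\|\nabla_wt\|}\,d\mathcal H^{2m-1},\qquad K_q=\int v^q\,d\Lambda. \tag{12}$$

It depends only on $m$, $\tau$ and the configuration.

### C. Asymptotic Error Law

**Theorem 1. The three-quarters law.** Let the configuration be generic and consistent, and let $\lambda=\tau\sigma$ with $\tau\ge0$ fixed. If source 1 is not splittable, then $\mathcal E(e_1^2)=O(\sigma^2)$. If it is splittable, then $0<K_q<\infty$ for all $q\ge\frac12$, and the following hold as $\sigma\to0$.

a) If $r/\sigma\to\infty$, then
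$$\Pr(e_1>r)=\frac{2\sigma}{\gamma_1r}\Big[\int\Big(v-\frac{\gamma_1r^2}{\sigma}\Big)_+d\Lambda(v)+o(1)\Big].$$

b) For each $q>1$,
$$\mathcal E(e_1^q)\sim\frac{4q}{q^2-1}K_{(q+1)/2}\Big(\frac{\sigma}{\gamma_1}\Big)^{(q+1)/2}.$$
In particular,
$$\mathcal E(e_1^2)\sim\frac83K_{3/2}\Big(\frac{\sigma}{\gamma_1}\Big)^{3/2}. \tag{13}$$

c) For a fixed threshold $0<\vartheta<\gamma_1/2$, the probability that $I_1$ contains two atoms of mass above $\vartheta$ is asymptotic to
$$2K_{1/2}\,\frac{\gamma_1-2\vartheta}{\sqrt{\vartheta(\gamma_1-\vartheta)}}\,\sqrt{\frac\sigma{\gamma_1}}.$$

*Proof:* In this proof, constants may also depend on $\tau$.

*Step 1: Uniform bounds.* We use Wongkew's theorem [14] in the following form. If $Z\subset\mathbb R^{2m}$ is a real algebraic set of dimension less than $2m$, the points of a ball of radius $\delta$ that lie within $\epsilon$ of $Z$ have volume at most $C_Z\,\epsilon(\delta+\epsilon)^{2m-1}$. By Lemma 4, this applies to the Zariski closure of $\mathcal S_\tau$.

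Let $B_L=\{\|w\|\le L\}$ with $L\ge1$, and assume $\rho=(1+\tau)\sigma L\le\rho_0$. By Lemma 5, the set of $w\in B_L$ giving two atoms within $\epsilon\ge\sqrt\rho$ of $\phi_1$ has volume at most $CL^{2m}\epsilon$. For $\epsilon>\epsilon_0$ this bound is trivial. Lemma 3 then gives

$$\operatorname{vol}\{w\in B_L:e_1>r\}\le CL^{2m+1}\,\frac\sigma r\,\mathbf 1\{r^2\le C\sigma L\}. \tag{14}$$

We sum over the shells $B_L\setminus B_{L-1}$ with the Gaussian weight. The region $\sigma\|w\|>c$ has probability $O(e^{-c'/\sigma^2})$, and $e_1\le\pi$. Therefore

$$\Pr(e_1>r)\le C\,\frac\sigma r\,e^{-r^2/\sigma}. \tag{15}$$

By (6), atoms of mass above $\vartheta$ in $I_1$ lie within $C\sqrt\rho$ of $\phi_1$. So the event in c) has volume at most $CL^{2m+1}\sqrt\sigma$ in $B_L$.

If source 1 is not splittable, then $\mathcal S_\tau=\emptyset$. Lemmas 3 and 5 then give $e_1\le C\sigma(\|w\|+\tau)$, which proves the first assertion. From now on source 1 is splittable, so $\Lambda\neq0$ by Lemmas 4 and 6.

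*Step 2: The events near a regular point.* For a), we pass to a subsequence with $r^2/\sigma\to\chi\in[0,\infty]$, and first assume $\chi<\infty$. The first term of (11) exceeds $r$ exactly when $|t|<V/r-r$. The $O(\sigma)$ term changes $r$ by a factor $1+o(1)$.

For c), the lighter atom has mass above $\vartheta$ exactly when
$$|t|<\sqrt V\,(M-2\vartheta)/\sqrt{\vartheta(M-\vartheta)}.$$

Thus, near a regular point, each of the two events $A_\sigma$ lies between the sets $\{|t|<\kappa(\Psi(v)\pm o(1))\}$, where respectively

$$\kappa=\frac\sigma r,\quad \Psi=\Big(\frac v{\gamma_1}-\chi\Big)_+,\qquad\text{and}\qquad \kappa=\sqrt\sigma,\quad \Psi=\sqrt{\frac v{\gamma_1}}\,\frac{\gamma_1-2\vartheta}{\sqrt{\vartheta(\gamma_1-\vartheta)}}.$$

*Step 3: Passage to the limit.* Consider the measures $\kappa^{-1}\mathbf 1_{A_\sigma}f\,dw$. By Step 1, their total masses are bounded, and their masses outside $B_L$ are uniformly small for large $L$ and small $\sigma$. Inside $B_L$, they are carried by the $C_L\kappa$-neighborhood of $\mathcal S_\tau$. There are three kinds of points.

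Near a point outside the closed set $\mathcal S_\tau$, the measures eventually vanish.

Near a regular point, we use $t(\cdot,\sigma,\tau)$ as a coordinate. It converges in $C^1$ as $\sigma\to0$. By Step 2, the measures converge weakly there to $2\Psi(v)f\|\nabla_wt\|^{-1}d\mathcal H^{2m-1}$ on $\mathcal S_\tau^\circ$.

The closure of $\mathcal S_\tau\setminus\mathcal S^\circ_\tau$ has dimension at most $2m-2$. Its part in $B_L$ can therefore be covered by finitely many open balls whose radii $\delta_k$ have $\sum\delta_k^{2m-1}$ as small as we wish. By the tube bound, the limiting mass of these balls is at most $C_L\sum\delta_k^{2m-1}$.

A partition of unity now gives

$$\Pr(A_\sigma)/\kappa\to2\int\Psi\,d\Lambda<\infty.$$

This proves c), and a) for finite $\chi$. It also shows that $K_{1/2}$ and $K_1$ are finite. For $\chi=\infty$, a) follows from (15) and $K_1<\infty$.

*Step 4: Moments.* Substitute $r=y\sqrt{\sigma/\gamma_1}$ in $\mathcal E(e_1^q)=\int qr^{q-1}\Pr(e_1>r)\,dr$. For $q>1$, (15) justifies dominated convergence. We obtain the finite limit

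$$\Big(\frac{\gamma_1}\sigma\Big)^{\frac{q+1}2}\mathcal E(e_1^q)\to\iint 2q\,y^{q-2}(v-y^2)_+\,dy\,d\Lambda=\frac{4q}{q^2-1}K_{\frac{q+1}2}.\qquad∎$$

For $\sigma\ll r\ll\sqrt\sigma$, part a) gives the Cauchy-type tail $\Pr(e_1>r)\sim2K_1\sigma/(\gamma_1r)$. Part c) shows that a fixed threshold below $\gamma_1/2$ reports the source twice with probability of order $\mathrm{SNR}^{-1/4}$. Keeping the $n$ heaviest atoms can be much worse than (13).

**Corollary 1.** In Theorem 1, let $n=2$, let source 1 be splittable, and let $\gamma_1>2\gamma_2$. If the two heaviest atoms are reported, the MSE for source 2 is at least $c\sqrt\sigma$ for small $\sigma$.

*Proof:* Take $\gamma_2<\vartheta<\gamma_1/2$ and restrict the event in c) to one neighborhood from Lemma 6. It has probability at least $c\sqrt\sigma$. On this event, both reported atoms are close to $\phi_1$. ∎

### D. The Best Regularization Parameter

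Let the configuration be pure and source 1 splittable. Put $d=\operatorname{dist}(0,\mathcal S_1)$, where $\mathcal S_1$ is the splitting set for $\tau=1$. Pair (8) with $\Pi p=p-p_0$. By (5), $\langle c_p(z_l),p-p_0\rangle\ge-h_{p_0}(z_l)>0$. Hence every representation of $w\in\mathcal S_1$ satisfies

$$\|w\|\ge\|p-p_0\|. \tag{16}$$

The flat certificates form a compact set that does not contain $p_0$, so $0<d<\infty$.

**Theorem 2. Best a priori regularization.** Let the configuration be generic and pure, and let source 1 be splittable. There is $\lambda_0>0$ such that, as $\sigma\to0$,

$$\inf_{0\le\lambda\le\lambda_0}\mathcal E(e_1^2)=\Big(\frac{\beta_1^2}{2d^2}+o(1)\Big)\,\sigma^2\ln\frac1\sigma. \tag{17}$$

Here $\lambda$ may depend on $\sigma$ and on the true sources, but not on $w$. The value (17) is attained by a choice with $\lambda^2\sim\sigma^2\ln(1/\sigma)/(2d^2)$.

*Proof:* For $\tau>0$, write $\sigma w=\lambda\tilde w$. The deterministic statements above then apply with $(\lambda,1,\tilde w)$ in place of $(\sigma,\tau,w)$. The density of $\tilde w$ is $\tau^{2m}\pi^{-m}e^{-\tau^2\|\tilde w\|^2}$.

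Purity gives the expansion of [1], [7], which is also derived at the end of Appendix C. For small $\|\tilde w\|$ and $\lambda$,

$$e_1=\lambda|\xi_1(\tilde w,\lambda)|,\qquad \xi_1\text{ continuous},\qquad \xi_1(0,0)=\beta_1. \tag{18}$$

Fix $0<\delta<d/2$, and put $\tau_\pm^2=\ln(1/\sigma)/(2(d\pm2\delta)^2)$.

*Upper bound.* Take $\tau=\tau_-$. On $\|\tilde w\|\le d-\delta$, Lemmas 3 and 5 give $e_1\le C_\delta\lambda$. Since $\tilde w\to0$ in probability, (18) shows that this region contributes $(\beta_1^2+o(1))\lambda^2$.

By (14), $\int_{B_L}e_1^2\,d\tilde w\le CL^{2m+2}\lambda^{3/2}$ whenever $\lambda L\le c$. Summing over shells, the remaining region contributes at most

$$C\lambda^{3/2}\tau^{2m}e^{-\tau^2(d-\delta)^2}+O(e^{-c/\sigma^2})=o(\sigma^2).$$

*Lower bound.* We may assume $\beta_1\neq0$. Choose $\lambda_0$ so that (18) holds with $|\xi_1|\ge|\beta_1|/2$ for $\lambda\le\lambda_0$ and small $\|\tilde w\|$.

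In a neighborhood from Lemma 6, the set $\{|t|\le\sqrt\sigma\}$ has volume at least $c\sqrt\sigma$. By (11), $e_1\ge c\sqrt\sigma$ on it. Both bounds are uniform for $\tau$ near $\tau^*$. Given any sequence with $\sigma\to0$, we pass to a subsequence in one of three cases.

1) $\tau\to\tau^*<\infty$. Since $\mathcal S^\circ_{\tau^*}\neq\emptyset$, the observation above gives $\mathcal E(e_1^2)\ge c\sigma^{3/2}$.

2) $\tau\to\infty$ and $\tau\le\tau_+$. By Lemma 4, $\mathcal S^\circ_1$ contains a point of norm less than $d+\delta$. The same observation, applied to $\tilde w$, gives $\mathcal E(e_1^2)\ge c\lambda^{3/2}e^{-\tau^2(d+\delta)^2}\ge c\sigma^{2-\alpha}$ for some $\alpha>0$.

3) $\tau>\tau_+$. Then $\tilde w\to0$ in probability. If $\lambda\to0$, (18) gives $\mathcal E(e_1^2)\ge(\beta_1^2-o(1))\sigma^2\tau_+^2$. If $\lambda$ stays away from zero, so does the MSE.

Letting $\delta\to0$ proves (17). A diagonal choice of $\delta$ in the upper bound gives the last assertion. ∎

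The condition $\beta=0$ is restrictive. By (4), it means that $p_0$ is a combination of the $a(\phi_i)$ alone. For $n=2$, solving for that combination gives $D'(\phi_1-\phi_2)\,[\cos\psi-D(\phi_1-\phi_2)]=0$. Here $D(\phi)=\sin(m\phi/2)/(m\sin(\phi/2))$, and $\psi$ is the phase difference of the sources at the array center. This equation defines a null set.

## V. Explicit Results for Separated Sources

We now verify the hypotheses and evaluate $d$. Let $\Delta_{\min}$ be the smallest distance between two sources.

**Theorem 3.**

a) If some certificate is supported on the sensors $k$ with $(m-1)/3\le k\le2(m-1)/3$, then every source is splittable. This holds for all phases when $m\ge800$ and $\Delta_{\min}\ge25\pi/m$.

b) Let $n$ be fixed and $m\Delta_{\min}\to\infty$, with arbitrary phases. Then the configuration is eventually pure, every source is eventually splittable, and $md^2\to4/5$.

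*Proof:* a) Let $\eta$ be the polynomial of the given certificate. The polynomial $\tilde\eta=\eta(3-|\eta|^2)/2$ uses only the sensors $0,\dots,m-1$, and equals $u_i$ at $\phi_i$. Moreover,

$$1-|\tilde\eta|=\tfrac12(1-|\eta|)^2(2+|\eta|).$$

So $\tilde\eta$ defines a certificate that is flat at every source.

By [2, Prop. 2.1], if $f_c\ge128$ and $\Delta_{\min}\ge4\pi/f_c$, a certificate exists on any $2f_c+1$ consecutive sensors, for all phases. The middle third allows $f_c\ge(m-9)/6$, which gives the stated numbers.

b) See Appendix D. ∎

Thus (13) holds for almost every configuration with $m\ge800$ and separation at least $25\pi/m$, even with a number of sources proportional to $m$. In the regime of part b), letting $\sigma\to0$ first, the constant in (17) is $(\frac58+o(1))\,m\beta_1^2$. It is attained at $\lambda^2\approx\frac58m\sigma^2\ln(1/\sigma)$.

## VI. Conclusion

For generic splittable sources, the bias found in [1] cannot be removed by lowering λ to a fixed multiple of σ and discarding atoms. Doing so changes the decay of the MSE from $\mathrm{SNR}^{-1}$ to at best $\mathrm{SNR}^{-3/4}$. In the pure case with nonzero bias, every small λ fixed in advance loses at least a logarithmic factor.

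The loss comes from reading the atoms individually. By (6), the centroid of the atoms in $I_i$ has MSE $O(\sigma^2)$ for every fixed τ. Nearby atoms should therefore be merged rather than discarded.

The results concern one snapshot, a fixed ULA and the limit σ → 0. They do not give the SNR at which the $\sigma^{3/2}$ term starts to dominate. They also do not cover data-dependent rules for λ, such as the known-order rule of [1]. The excluded null set contains the equal-phase example simulated in [1], for which $\eta\equiv1$ is a certificate.

## Appendix A: Deforming Certificates

### A. Proof of Lemma 1

A monomial certificate forces $u_2/u_1=e^{-jk(\phi_2-\phi_1)}$ for some $0\le k<m$. This is a null condition.

Suppose that $g_p$ has zeros of exact orders $2k_y$ at finitely many distinct points $y$. We first claim that the forms $\dot g^{(l)}(y)$, $0\le l\le2k_y-2$, are always independent.

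Write $\eta_p=P(\zeta)$ and $\bar\eta_p=\zeta^{1-m}P^*(\zeta)$, where $\zeta=e^{-j\phi}$. The complex span of the functions $\dot g$ is

$$\mathcal V=\zeta^{1-m}\{P^*A+PB:\ \deg A,\deg B<m\}.$$

Let $G=\gcd(P,P^*)$, and let $e$ be the larger of the degrees of $P/G$ and $P^*/G$. The map $(A,B)\mapsto(P^*A+PB)/G$ has a kernel of dimension $m-e$. Its image therefore consists of all polynomials of degree less than $m+e$. The factor $G$ does not vanish at the points $y$, because $|P|=1$ there.

Now $g_p'=\mathrm{Re}(\bar\eta_p\eta_p')$ is a nonzero element of $\mathcal V$, and it has $\sum_y(2k_y-1)$ zeros at these points. Hence $\sum_y(2k_y-1)<m+e$. Hermite interpolation proves the claim.

Next, fix a pattern of even orders for $n$ marked zeros and some unmarked zeros. Let $\mathcal M$ be the set of pairs formed by $p$ and distinct points at which $g_p$ has zeros of exactly these orders. Its equations are $g_p^{(l)}(y)=0$ for $l\le2k_y-1$. Their linearizations are

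$$\dot g^{(l)}(y)=0\quad(l\le2k_y-2),\qquad \dot g^{(2k_y-1)}(y)+g_p^{(2k_y)}(y)\,\dot y=0.$$

By the claim, $\mathcal M$ is a smooth manifold with this tangent space.

Map $\mathcal M$ to the configurations by taking the marked zeros and the values of $\eta_p$ there. Its differential is onto exactly when the forms $\dot g^{(2k-1)}(\phi_i)$ and $\mathrm{Im}(\bar u_i\eta_{\dot p}(\phi_i))$, together with those of the claim, are independent. By Sard's theorem, almost every configuration is a regular value for each of the finitely many patterns. ∎

### B. Proof of Lemma 2

Fix $p^*\in\mathcal F$. Near a zero $y$ of $g_{p^*}$ of order $2k$, the Weierstrass preparation theorem gives

$$g_p(y+\Delta)=-U_y(p,\Delta)\,W_y(p,\Delta)$$

for $p$ near $p^*$. Here $U_y>0$, and $W_y$ is a real monic polynomial of degree $2k$ in $\Delta$. It depends analytically on $p$ and equals $\Delta^{2k}$ at $p^*$. Away from these zeros $g_p<0$. So $p\in\mathcal D$ exactly when all $W_y$ are nonnegative on $\mathbb R$.

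Consider the map that sends $p$ to:

- the phases $\arg(\bar u_i\eta_p(\phi_i))$;
- the polynomials $W_{\phi_i}$;
- the other polynomials $W_y$, each translated so that its roots sum to zero.

At $p^*$ we have $\dot g=-U_y\dot W_y$ modulo $\Delta^{2k}$. Thus the differentials of the coefficients are triangular combinations of the forms $\dot g^{(l)}(y)$, with nonzero diagonal. To first order, the translation only removes the coefficient of $\Delta^{2k-1}$. By Lemma 1, the map is a submersion. Hence, for $p$ near $p^*$, any small change of size $\epsilon$ in these data is realized by a change of size $O(\epsilon)$ in $p$.

For a), keep the phases at zero. Prescribe $\Delta^2(\Delta^{2k-2}+\epsilon)$ at the sources with $k\ge2$, $\Delta^2$ at the other sources, and $\Delta^{2k}+\epsilon$ elsewhere.

For b), keep the phases at zero and prescribe products of squares of real linear factors with small roots. Include the factor $\Delta^4$ at $\phi_1$ and $\Delta^2$ at the other sources. Take the remaining roots distinct, and nonzero at the sources.

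For c), compactness shows that $p$ lies in one of finitely many such neighborhoods when $\epsilon$ is small. Each of the $n+1$ specified zeros gives a factor $(\Delta-\Delta_0)^2$ of some $W_{\phi_i}$, with $|\Delta_0|\le\epsilon$. Replace these factors by $\Delta^2$, set the phases to zero, and keep all other data. The result is a certificate $\tilde p$ that is flat at $\phi_1$.

The other zeros near the sources do not move, and they are zeros of $h_{\tilde p}$. The zeros away from the sources are translated by $O(\epsilon)$. The two specified zeros near $\phi_1$ are within $\epsilon$ of the zero $\phi_1$ of $h_{\tilde p}$. ∎

## Appendix B: The Splitting Set

We prove Lemma 4, using standard facts on semialgebraic sets [15]. Their dimension is preserved by Euclidean and Zariski closure and is not increased by semialgebraic maps. The image of a set on which a smooth semialgebraic map has rank at most $k$ has dimension at most $k$.

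The sets in Lemma 4 are semialgebraic, since all conditions are polynomial in $p$, $v_l$, $\cos z_l$ and $\sin z_l$. By (5), $\langle c_p(z_l),p-p^\circ\rangle\ge-h_{p^\circ}(z_l)\ge c$. Pairing (8) with $p-p^\circ$ thus gives $\sum v_l\le C(\|w\|+\tau)$. Compactness now shows that $\mathcal S_\tau$ is closed.

*Dimension.* Put $N=\dim\mathcal N=2m-3n$. List all zeros of $h_p$ in (8), allowing zero weights, and fix their orders. By Lemma 1, a zero of $h_p$ of order $2k$ imposes $2k$ independent conditions on $p\in\mathcal A$ if it is at a source. It imposes $2k-1$ conditions otherwise. Each zero also contributes one weight. The representations with this pattern therefore have dimension at most

$$N-\sum_{\text{zeros at sources}}(2k-1)-\sum_{\text{other zeros}}(2k-2).$$

Since $\phi_1$ is a zero, this is at most $N-1$. Those with $p$ not simple, or with a zero weight, have dimension at most $N-2$.

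The remaining representations form manifolds of dimension $N-1$. Suppose that $\tau=0$ and that $\dot p\neq0$ satisfies (9). Then $\dot p$, with all $z_l$ and $v_l$ fixed, is a tangent vector. The Hessian $H_l$ of $p\mapsto h_p(z_l)$ is positive semidefinite, and $\langle\dot p,H_l\dot p\rangle=k_{\dot p}(z_l)=0$. So $H_l\dot p=0$. This tangent vector is therefore in the kernel of the differential of the right side of (8), whose rank is then at most $N-2$.

Adding the $3n$ dimensions of $\mathcal T$ proves both dimension bounds.

*Density.* Let $\tau>0$. Approximate $p$ by a simple certificate using Lemma 2b). Move each weight to a nearby zero, and add a small positive weight to every zero. The new representation is regular.

*Existence.* Among the certificates flat at $\phi_1$, choose $p$ so that $h_p$ has the largest number of zeros, with multiplicity. By Lemma 2b), we may take $p$ simple.

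Suppose that $\dot p\ne0$ satisfies (9). By (5), $h_{p+\alpha\dot p}$ has a multiple zero at every $z_l$ for all real $\alpha$. Let $\alpha$ be the largest value with $p+\alpha\dot p\in\mathcal D$. At this value there is a new zero or a zero of higher order, since otherwise $\alpha$ could be increased. This contradicts maximality. Hence any positive weights give a regular representation, for every $\tau\ge0$. ∎

## Appendix C: The Colliding Pair

We prove Lemma 6. The unknowns are $p$; the numbers $M_i,\xi_i\in\mathbb R$ and $\zeta_i\in\mathbb C$ for $i\le n$; the pair $(v,t)$; and $(v_l,z_l)$ for $1\le l\le J$. Put $M=M_1$ and

$$y_i=\phi_i+\sigma\xi_i,\qquad Q(\phi)=(\phi-y_1)^2-t(\phi-y_1)-\sigma v/M .$$

Let $y_\pm$ be the roots of $Q$, and let $B$ be the second divided difference of $b_p$ at $y_1,y_+,y_-$. Consider the system

$$w=\tau p+\sum_i\frac{(s_i+\sigma\zeta_i)a(y_i)-s_ia(\phi_i)}\sigma+vB+\sum_{l\ge1}v_l\frac{b_p(z_l)}{\omega(z_l)}, \tag{19}$$

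$$M_i\,\eta_p(y_i)=s_i+\sigma\zeta_i\qquad(i\le n), \tag{20}$$

$$Q^2\text{ divides }g_p\text{ near }\phi_1,\qquad g_p=g_p'=0\ \text{ at }y_2,\dots,y_n,z_1,\dots,z_J. \tag{21}$$

Divisibility means that the four coefficients of the remainder vanish. These coefficients and $B$ are contour integrals with denominators $Q^2$ and $(\phi-y_1)Q$, so they are analytic in the coefficients of $Q$. The system is therefore analytic, also at $\sigma=0$. It has $2m+4n+2+2J$ real equations and the same number of unknowns.

At $\sigma=0$, the first sum in (19) is $\sum_i(\zeta_ia(\phi_i)+\xi_is_ia'(\phi_i))$, which parametrizes $\mathcal T$. Equations (20) and (21) give $M_i=\gamma_i$ and $p\in\mathcal A$. Put $z_0=\phi_1+t$ and $v_0=v\,\omega(z_0)/t^2$, where the ratio $\omega(z_0)/t^2$ equals 1 at $t=0$. The rest of the system becomes

$$\Pi w=\tau\Pi p+\sum_{l=0}^Jv_lc_p(z_l),\qquad h_p(z_l)=h_p'(z_l)=0\quad(0\le l\le J). \tag{22}$$

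This does not involve the $\gamma_i$. The regular representation of $w^*$ solves it with $t=0$.

*The Jacobian is invertible at this solution.* Take a vector in its kernel. From (21), $\dot g(\phi_i)=\dot g'(\phi_i)=0$. With (20), this gives $\dot M_i=0$ and $\dot p\in\mathcal N$. The remaining equations are the linearization of (22):

$$\dot h(z_l)=0,\qquad \dot h'(z_l)=-h_p''(z_l)\,\dot z_l, \tag{23}$$

$$0=\tau\dot p+\sum_l\big[\dot v_lc_p(z_l)+v_lH_l\dot p+v_lc_p'(z_l)\dot z_l\big]. \tag{24}$$

Pairing (24) with $\dot p$ gives

$$\tau\|\dot p\|^2+\sum_lv_l\big[k_{\dot p}(z_l)+|h_p''(z_l)|\,\dot z_l^2\big]=0 .$$

So $\dot z_l=0$ and (9) holds. Regularity gives $\dot p=0$. The vectors $c_p(z_l)$ are independent by Lemma 1, so $\dot v_l=0$. The $\mathcal T$ component of (19) then gives $\dot\zeta_i=\dot\xi_i=0$. The analytic implicit function theorem now applies.

*The gradient of $t$ is nonzero.* By Lemma 1, some $\dot p\in\mathcal N$ has $\dot h(z_l)=0$ for all $l$ and $\dot h'(\phi_1)\ne0$. Define $\dot z_l$ by (23), and $\dot w$ by the linearization of (19). The derivative of $t$ in the direction $\dot w$ is $\dot z_0\neq0$.

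*The system gives the CLASS solution.* For $\sigma>0$, the roots $y_\pm$ are real and lie on opposite sides of $y_1$. Put positive masses on them with total $M$ and centroid $y_1$. By Newton's interpolation formula, the integral of $b_p$ against this measure is

$$Mb_p(y_1)-MQ(y_1)B=Mb_p(y_1)+\sigma vB.$$

Add the masses $M_i$ at $y_i$ for $i\ge2$, and $\sigma v_l/\omega(z_l)$ at $z_l$ for $l\ge1$. Then (19) and (20) give the last equation of (3).

Also $g_p\le0$. Indeed, the quotient of $g_p$ by its prescribed square factors is strictly negative at the base point, and remains so nearby. Hence (3) holds with $g_p\not\equiv0$, and this is the unique solution.

*Compatibility.* At $\sigma=0$, $t$ is the limit of $y_++y_--2\phi_1$, and $v$ is the limit of $M/\sigma$ times the variance of the pair. Both are thus determined by the CLASS solution, and so they agree on overlaps. In particular, $t$ vanishes at every nearby point of $\mathcal S^\circ_{\tau^*}$. Conversely, when $t=0$, (22) is a representation (8). It is regular, because the conditions for regularity are open along solutions of (22). ∎

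*The pure case.* To obtain (18), omit the pair and the points $z_l$, and treat $y_1$ like the other $y_i$ in (21). For $\tau=1$ and $w=\sigma=0$, the system is solved by $p=p_0$ and $\xi=\beta$, by (4). Equation (24) reduces to $\dot p=0$, so the Jacobian is invertible. Purity keeps $g_p\le0$ nearby.

## Appendix D: Large Arrays

We prove Theorem 3b). Let $\chi_k=(2k-m+1)/m$ for $0\le k<m$, and define

$$E_i(t)=\bar u_i\sum_kp_ke^{-jk\phi_i}e^{-j\chi_kt},\qquad m_{i,l}=\bar u_i\sum_k\chi_k^l\,p_ke^{-jk\phi_i}.$$

Then $|E_i(t)|=|\eta_p(\phi_i+2t/m)|$. The condition $p\in\mathcal A$ means that $m_{i,0}=1$ and $m_{i,1}$ is real for all $i$. Flatness at $\phi_1$ means $\mathrm{Re}\,m_{1,2}=m_{1,1}^2$.

Consider vectors $p_k=m^{-1}\sum_iu_iR_i(\chi_k)e^{jk\phi_i}$, where the $R_i$ are polynomials of degree at most three that converge as $m\to\infty$. By summation by parts, the $i$th term contributes $O(1/(m|\phi-\phi_i|))$ to $\eta_p(\phi)$, and likewise to each derivative in the rescaled variable. This has two consequences.

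- $E_i$ converges with its derivatives, locally uniformly, to $\frac12\int_{-1}^1R_i(\chi)e^{-j\chi t}d\chi$, with $R_i$ replaced by its limit.
- $|\eta_p|\le\frac12$ at distance $C/m$ or more from all sources.

The map from $(R_i)$ to $(m_{i,l})_{l\le3}$ also converges to an invertible block diagonal map.

*Purity.* The vector $p_0$ has this form with $R_i=\alpha_i+j\alpha_i'\chi$ and $\alpha_i'$ real. Its defining equations give $R_i\to1$. The limit of $E_i$ is $\sin t/t$, whose modulus has a unique and nondegenerate maximum. So the configuration is eventually pure.

*Lower bound on $d$.* Let $p$ be a certificate flat at $\phi_1$, and put $y=m_{1,1}^2$. We may assume that $m\|p-p_0\|^2$ is bounded. The vectors with entries $\sqrt{3/m}\,\chi_k$ and $\sqrt{45/(4m)}\,(\chi_k^2-\frac13)$ are asymptotically orthonormal. Bessel's inequality gives

$$m\|p-p_0\|^2\ge3y+\tfrac{45}4\big(y-\tfrac13\big)^2-o(1)\ge\tfrac45-o(1),$$

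with the minimum at $y=\frac15$. By (16), $\liminf md^2\ge\frac45$.

*Upper bound on $d$.* Let $R^*(\chi)=\frac32(1-\chi^2)+3\chi/\sqrt5$. Its transform is

$$E^*(t)=b(t)\,(1-jt/\sqrt5),\qquad b(t)=3(\sin t-t\cos t)/t^3,$$

and $|E^*(t)|^2=1-\frac4{175}t^4+O(t^6)$. We check that $|E^*(t)|<1$ for $t\neq0$. For $0<t^2\le5$, alternating series bounds give

$$0<b(t)\le1-\frac{t^2}{10}+\frac{t^4}{280}<e^{-t^2/10}<\Big(1+\frac{t^2}5\Big)^{-1/2}.$$

For $t^2\ge5$, we have $|E^*|^2\le9(1+t^2)(1+t^2/5)/t^6\le108/125$.

Choose the $R_i$ so that, for $l\le3$, $m_{1,l}=\frac12\int_{-1}^1\chi^lR^*d\chi$ and $m_{i,l}=\frac12\int_{-1}^1\chi^l d\chi$ for $i\ge2$. Then $R_1\to R^*$, and $R_i\to1$ for $i\ge2$. Each $E_i$ has exactly the same third order Taylor polynomial at zero as its limit.

Convergence in $C^4$ and the decay bound now show that $p$ is eventually a certificate, flat at $\phi_1$. Taking zero weights in (8) gives $p-p_0\in\mathcal S_1$. Finally,

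$$m\|p-p_0\|^2\to\tfrac12\int_{-1}^1(R^*-1)^2d\chi=\tfrac45 .$$

The same construction applies to every source. ∎
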